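# A Short Proof of the Error Guarantee for the Stopped Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels, Boomsma, Frellsen and Garreau showed that a Cholesky decomposition can be interrupted and still give the log-determinant of a kernel matrix to a prescribed relative error, with high probability. Their main theorem covers any finite sum of bounded random variables whose conditional means decrease. We give a short, self-contained proof with the same assumptions, stopping rule and constant. It uses two explicit product martingales, combined so that the unknown conditional means drop out. The only probabilistic inequality needed is Ville's, whose one-line proof we include. The argument also shows that the bounds monitored by the algorithm hold at all steps simultaneously.

**Keywords:** Gaussian Processes, Kernel Methods, Stopping Rules, Martingales

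## 1 Introduction

Fitting a Gaussian process involves the log-determinant of a kernel matrix, usually for many values of the kernel parameters. Each exact evaluation by Cholesky decomposition takes cubic time. Bartels et al. (2021) reduce this cost by maintaining an interval for the log-determinant during the decomposition and stopping once the interval is narrow. They prove that its midpoint then has relative error at most $r$ with probability at least $1-\delta$.

Their proof treats the addends before and after the stopping time separately, and applies a concentration inequality for supermartingales to each part. We show that **neither the split nor the concentration inequality is needed**. We write down one martingale, which stays below $1/\delta$ with probability at least $1-\delta$. On that event, a short deterministic calculation shows that **the interval is correct at every step**. The guarantee at the stopping time is then immediate.

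## 2 Problem Setup and Related Work

### 2.1 Problem setup

Let $k$ be a measurable, positive semidefinite kernel on $\mathbb X$, and let $\sigma^2>0$. Write $\mathbf K(x_1,\dots,x_n)$ for the matrix with entries $k(x_i,x_j)$. Let $\mathbf C$ be the lower triangular Cholesky factor of
$$\mathbf A:=\mathbf K(x_1,\dots,x_N)+\sigma^2\mathbf I=\mathbf C\mathbf C^\top .$$
The quantity to be estimated is
$$\log\det\mathbf A=\sum_{j=1}^N\log \mathbf C_{jj}^2 .$$
A row-wise decomposition produces these addends one at a time.

### 2.2 Related work

The closest work is Bartels et al. (2021), to whom the algorithm and both relative-error guarantees below are due. Their proof of the main theorem applies the inequality of Fan et al. (2012) twice. It needs Doob's optional sampling theorem to handle the differences that follow the stopping time, and Popoviciu's inequality to bound conditional variances. The inequality of Fan et al. rests in turn on a change of measure, Bennett's bound on moment generating functions and a concavity lemma of Hoeffding. We use none of these results.

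Our statements and comparisons refer to the July 2021 preprint; we have not compared with the text of the 2023 journal version. We know of no other proof of the theorem. Bartels et al. (2023) extend the method to the full marginal likelihood with bounds that hold in expectation, and refer to the earlier paper for the high-probability statement.

Our ingredients are classical. The maximal inequality is due to Ville (1939). Averaging the capital of two opposite linear bets is a standard device, used by Shafer and Vovk (2001) and by Waudby-Smith and Ramdas (2024). Our chord bound for the logarithm is the convexity step of Hoeffding (1963) in logarithmic form. The passage from an interval to a relative error follows Bartels et al. (2021), who also locate it in Mnih (2008). What we add is the pairing of the two bets at different times in Eq. (5), which eliminates the conditional means and recovers the original constant.

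## 3 Stopped Cholesky Decomposition

Let $D_n$ be the sum of the first $n$ addends. The algorithm bounds $D_N$ in three ways. Two of the bounds replace each remaining addend by its smallest or largest possible value, so they cannot fail. The third extrapolates the running mean with a safety margin $c_\delta$:
$$D_n+c_\delta+(N-n)\frac{D_n+c_\delta}{n}=\frac Nn\,(D_n+c_\delta).\tag{1}$$
By the right-hand form, this is an upper bound on $D_N$ exactly when
$$\frac nN D_N-D_n\le c_\delta.\tag{2}$$
So the task is to show that the partial sums never fall more than $c_\delta$ below the straight line from $(0,0)$ to $(N,D_N)$. For deterministic decreasing addends, they never fall below it at all. We will apply this elementary fact to an increasing function of the conditional means.

## 4 Theoretical Justification

### 4.1 Problem Setting

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be a filtration with $\mathcal F_0$ trivial. Let $f_1,\dots,f_N$ be adapted random variables with values in a fixed interval $[C^-,C^+]$, and put
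$$D_n:=\sum_{j=1}^n f_j,\qquad m_j:=\mathbb E[f_j\mid\mathcal F_{j-1}].$$
The one further assumption is
$$m_1\ge m_2\ge\dots\ge m_N\quad\text{almost surely.}\tag{$*$}$$

### 4.2 Stopping Condition

Fix $r,\delta\in(0,1)$. The function
$$H_N(x):=\sqrt{\Big(\frac N{N+x}\Big)^{N+x}\Big(\frac N{N-x}\Big)^{N-x}}$$
decreases continuously from $1$ to $2^{-N}$ on $[0,N]$, and is set to zero for $x>N$. Accordingly, $H_N^{-1}(\delta/2)$ denotes the solution of $H_N(x)=\delta/2$ if $\delta/2>2^{-N}$, and $N$ otherwise. For $1\le n\le N$, define
$$
\begin{aligned}
c_\delta&:=(C^+-C^-)\,H_N^{-1}(\delta/2),\\
\mathcal L_n&:=D_n+(N-n)C^-,\\
\mathcal U_n&:=D_n+\min\Big(c_\delta+(N-n)\frac{D_n+c_\delta}{n},\ (N-n)C^+\Big),\\
\hat D_n&:=\tfrac12(\mathcal L_n+\mathcal U_n).
\end{aligned}
$$
Let $\tau$ be the first $n<N$ at which
$$\operatorname{sign}\mathcal L_n=\operatorname{sign}\mathcal U_n\ne0\qquad\text{and}\qquad \frac{\mathcal U_n-\mathcal L_n}{2\min(|\mathcal L_n|,|\mathcal U_n|)}\le r,\tag{3}$$
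and let $\tau:=N$ if there is no such $n$.

**Theorem 1.** *In the setting of Section 4.1,*
$$\mathbb P\big(|D_N-\hat D_\tau|>r|D_N|\big)\le\delta .$$
*Moreover,*
$$\mathbb P\big(\mathcal L_n\le D_N\le\mathcal U_n\ \text{ for all }n=1,\dots,N\big)\ge1-\delta .$$

The first assertion is the main theorem of Bartels et al. (2021, Section 4.3), written so that it also makes sense when $D_N=0$. The second is a by-product of our proof.

The proof is in Appendix C. One gambler bets that the addends exceed their conditional means, and a second bets that they fall short. Both games are fair, so it is unlikely that either gambler ever becomes rich. But if Eq. (2) fails at some $n$, then the first gambler is rich at time $N$ or the second is rich at time $n$.

### 4.3 Application to Kernel-Matrix Determinant Estimation

Theorem 1 yields the guarantee for determinants of Bartels et al. (2021, Section 4.4).

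**Theorem 2.** *Let $x_1,\dots,x_N$ be independent and identically distributed, with $\log(k(x_j,x_j)+\sigma^2)\le C^+$ almost surely. Take $f_j:=\log\mathbf C_{jj}^2$ and $C^-:=\log\sigma^2$, and let $\mathcal F_j$ be generated by $x_1,\dots,x_j$. Then*
$$\mathbb P\big(|\log\det\mathbf A-\hat D_\tau|>r\,|\log\det\mathbf A|\big)\le\delta .$$

As in the original, the reason is that posterior variances shrink when data are added. Appendix A derives this from the classical description of a Schur complement as a minimum, which avoids block-matrix inversion.

## 5 Conclusion

### 5.1 Summary

The guarantee for the stopped Cholesky decomposition follows from Ville's inequality, the concavity of the logarithm and the bound $(1+z)(1-z)\le1$. The intervals are valid simultaneously, so the guarantee does not depend on when the conditions in Eq. (3) are checked. In particular, it covers blocked implementations.

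### 5.2 Future work

Remark 5 shows that the margin $c_\delta$ can be nearly halved at early steps. We have not tried to find the smallest valid margin. Choosing the stakes from past observations might give margins that adapt to the variance of the addends.

## Appendix A. Proof of Theorem 2

**Proof.** We verify the assumptions of Section 4.1. For $x\in\mathbb X$, let
$$v_j(x):=\min\Big\{w^\top\big(\mathbf K(x_1,\dots,x_{j-1},x)+\sigma^2\mathbf I\big)w\ :\ w\in\mathbb R^j,\ w_j=1\Big\}.$$
This function has three properties.

1. $v_j(x_j)=\mathbf C_{jj}^2$. At $x=x_j$ the quadratic form is $\|\mathbf B^\top w\|^2$, where $\mathbf B$ is the leading $j\times j$ block of $\mathbf C$. The last coordinate of $\mathbf B^\top w$ is $\mathbf C_{jj}$, and back substitution makes the others zero.
2. $\sigma^2\le v_j(x)\le k(x,x)+\sigma^2$. The form is at least $\sigma^2\|w\|^2\ge\sigma^2$, and $w=(0,\dots,0,1)^\top$ gives the upper bound.
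3. $v_{j+1}(x)\le v_j(x)$. Forcing the coefficient of $x_j$ to be zero turns the minimization for $v_{j+1}(x)$ into the one for $v_j(x)$.

By the first two properties, $f_j$ is $\mathcal F_j$-measurable and lies in $[C^-,C^+]$ almost surely. Let $P$ be the common law of the inputs. Since $x_j$ is independent of $\mathcal F_{j-1}$,
$$m_j=\int\log v_j(x)\,P(\mathrm dx),$$
so the third property gives $(*)$. Now apply Theorem 1 to $D_N=\log\det\mathbf A$. ∎

## Appendix B. Background Material for the Proof of Theorem 1

**Lemma 3 (Ville's inequality).** *If $W_1,\dots,W_N$ is a nonnegative martingale with mean one, then $\mathbb P(\max_nW_n\ge1/\delta)\le\delta$.*

**Proof.** Let $E_n\in\mathcal F_n$ be the event that $n$ is the first index with $W_n\ge1/\delta$. These events are disjoint, so
$$\sum_n\mathbb P(E_n)\le\delta\sum_n\mathbb E[W_n\mathbf 1_{E_n}]=\delta\sum_n\mathbb E[W_N\mathbf 1_{E_n}]\le\delta. \qquad ∎$$

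## Appendix C. Proof of Theorem 1

**Proof.** By Lemma 4 below, with probability at least $1-\delta$, Eq. (2) holds for all $n$. The bounds $\mathcal L_n\le D_N\le D_n+(N-n)C^+$ always hold. On that event, Eq. (1) therefore gives $D_N\in[\mathcal L_n,\mathcal U_n]$ for all $n$, which is the second assertion.

Stay on this event. If $\tau=N$, then $\hat D_\tau=D_N$. Otherwise Eq. (3) holds at $\tau$, so $[\mathcal L_\tau,\mathcal U_\tau]$ does not contain zero, and
$$|D_N-\hat D_\tau|\le\tfrac12(\mathcal U_\tau-\mathcal L_\tau)\le r\min(|\mathcal L_\tau|,|\mathcal U_\tau|)\le r|D_N|. \qquad ∎$$

**Lemma 4 (Controlling all partial sums).** *With probability at least $1-\delta$,*
$$\frac nND_N-D_n\le c_\delta\qquad\text{for all }n=1,\dots,N.$$

**Proof.** If $C^+=C^-$, both sides vanish. Otherwise we may assume $C^\pm=\pm1$: shifting the addends and their bounds by a constant changes neither side, and a positive scaling multiplies both sides equally. Then $c_\delta=2Nu$ with $u:=H_N^{-1}(\delta/2)/N\in(0,1]$. The left-hand side is at most $2n$, so we may also assume $u<1$.

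*The chord.* Put
$$a:=\tfrac12\log\frac{1+u}{1-u}>0,\qquad b:=-\tfrac12\log(1-u^2)>0 .$$
The concave function $y\mapsto\log(1+uy)$ agrees with $ay-b$ at $y=\pm1$. Hence
$$\log(1+uy)\ge ay-b\qquad\text{for }y\in[-1,1].\tag{4}$$
Taking logarithms in $H_N(Nu)=\delta/2$ gives
$$\ell:=\log\frac2\delta=\frac N2\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]=N(au-b).$$

*The two bets.* Define
$$Z_n^{+}:=\prod_{j=1}^n\frac{1+uf_j}{1+um_j},\qquad Z_n^{-}:=\prod_{j=1}^n\frac{1-uf_j}{1-um_j}.$$
In each product, the $j$-th factor is positive, bounded and has mean one given $\mathcal F_{j-1}$. Both products are thus martingales with mean one. By Lemma 3 applied to $\frac12(Z_n^++Z_n^-)$, with probability at least $1-\delta$ we have $\log Z_n^\pm\le\ell$ for both signs and all $n$. Fix such an outcome on which $(*)$ holds, fix $n$, and put $t:=n/N$.

*The pairing.* By $(*)$, the $N$ numbers $\log(1+um_j)$ are nonincreasing, so their average is at most the average of the first $n$. Consequently,
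$$t\sum_{j=1}^N\log(1+um_j)+\sum_{j=1}^n\log(1-um_j)\le\sum_{j=1}^n\log(1-u^2m_j^2)\le0.\tag{5}$$
This allows us to discard the denominators of $Z_N^+$ and $Z_n^-$:
$$
\begin{aligned}
(1+t)\,\ell&\ge t\log Z_N^++\log Z_n^- &&\text{(choice of the outcome)}\\
&\ge t\sum_{j=1}^N\log(1+uf_j)+\sum_{j=1}^n\log(1-uf_j) &&\text{(by Eq. (5))}\\
&\ge a\,(tD_N-D_n)-2nb &&\text{(by Eq. (4) with }y=\pm f_j).
\end{aligned}
$$
Since $t\le1$ and $n\le N$, we conclude that
$$tD_N-D_n\le\frac{2(\ell+Nb)}a=2Nu=c_\delta. \qquad ∎$$

**Remark 5.** Using $2n\le(1+t)N$ in the last step, and in the case $u=1$, gives the bound $\frac12(1+t)\,c_\delta$. Theorems 1 and 2 therefore remain true if the margin $c_\delta$ in $\mathcal U_n$ is replaced by $\frac{N+n}{2N}\,c_\delta$, or by any larger number.

## References

S. Bartels, W. Boomsma, J. Frellsen and D. Garreau. Kernel-matrix determinant estimates from stopped Cholesky decomposition. arXiv:2107.10587, 2021. Journal version: *Journal of Machine Learning Research*, 24(71):1–57, 2023.

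S. Bartels, K. Stensbo-Smidt, P. Moreno-Muñoz, W. Boomsma, J. Frellsen and S. Hauberg. Adaptive Cholesky Gaussian processes. In *Artificial Intelligence and Statistics*, PMLR 206, 2023.

X. Fan, I. Grama and Q. Liu. Hoeffding's inequality for supermartingales. *Stochastic Processes and their Applications*, 122(10):3545–3559, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

V. Mnih. Efficient stopping rules. Master's thesis, University of Alberta, 2008.

G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.
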